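# ON THE VALUE FUNCTIONS OF MULTI-STAGE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider minimax problems on compact convex sets whose payoff is affine in $n$ parameters, with bounded slopes, and is quasi-concave-convex and upper-lower semicontinuous in the strategies. Locally, their value functions are shown to be exactly the lexicographically smooth functions of Nesterov, that is, the locally Lipschitz functions all of whose iterated directional derivatives exist. These derivatives are the values of multi-stage minimax problems.

On a compact set of parameters, every such function is realized by a biaffine game on compact convex subsets of Hilbert space. The payoff is continuous in each strategy separately. Joint continuity cannot be achieved in general.

**1. Introduction.** Throughout, $X$ and $Y$ are nonempty compact convex sets in real Hausdorff topological vector spaces, and $U\subset\mathbf R^n$ is open. Given $f:X\times Y\to\mathbf R$ and a bounded map $g:X\times Y\to\mathbf R^n$, put

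$$p_r(x,y)=f(x,y)+\langle r,g(x,y)\rangle .$$

The player who chooses $x$ is the maximizer.

DEFINITION 1. $(X,Y,f,g)$ is an *affine minimax family* over $U$ if, for each $r\in U$, the function $p_r$ is upper semicontinuous and quasi-concave in $x$, and lower semicontinuous and quasi-convex in $y$.

By Sion's theorem [11], $p_r$ has saddle points. They form a compact convex set $X_r\times Y_r$, on which $p_r$ equals a constant $v(r)$. We call $v$ the *value function* of the family.

In the two-stage problem of Hartung [7], the players first secure the optimal result for one payoff, and then play for a second payoff on the solution set of the first. Theorem 1 of [7] obtains the value of the second stage as a limit of difference quotients. In our notation it leads to

$$v'(a;d):=\lim_{t\downarrow0}\frac{v(a+td)-v(a)}t=\max_{x\in X_a}\min_{y\in Y_a}\langle d,g(x,y)\rangle . \tag{1}$$

For matrix games this formula is due to Mills [8]; for other versions see [2], [10]. We ask what else is true of $v$. The right side of (1) is again a value function, so that a third stage can be added, then a fourth, and so on. This leads to a notion introduced by Nesterov [9] for the calculus of nonsmooth functions.

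DEFINITION 2. A locally Lipschitz function $v:U\to\mathbf R$ is *lexicographically smooth* if, for all $a\in U$ and $d_1,d_2,\ldots\in\mathbf R^n$, the functions

$$v_0=v'(a;\cdot),\qquad v_j=v_{j-1}'(d_j;\cdot)\quad(j\ge1)$$

exist on all of $\mathbf R^n$.

We prove that, locally, this is the only restriction on a value function. The result is thus a converse of the two-stage theorem, for any number of parameters. It is also a representation theorem for Nesterov's class: as convex functions are locally maxima of compact families of affine functions, so lexicographically smooth functions are locally saddle values of such families.

We know of no earlier description of these value functions. For one player and smooth dependence on the parameters there is the theorem of Spingarn [12]. For matrix games depending polynomially on one parameter, the value functions were found by Ashkenazi-Golan, Solan and Zseleva [1]. Arbitrary Lipschitz functions have max-min representations in which the two operations need not commute (Evans and Souganidis [4]). Positively homogeneous ones have saddle representations if no compactness and continuity are required (Gorokhovik and Trafimovich [5]). The difficulty is to have saddle points and compactness together. We meet it by an induction on the number of directions in which a tangent function fails to be linear. That classification of tangents is borrowed from geometric measure theory (see White [13]).

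**2. The characterization.**

THEOREM 1. *For a function $v:U\to\mathbf R$ the following are equivalent.*

(i) *$v$ is lexicographically smooth.*

(ii) *Each point of $U$ has an open neighborhood on which $v$ is the value function of an affine minimax family.*

(iii) *For each compact $D\subset U$ there are compact convex sets $X,Y\subset\ell^2$ and bounded maps $f,g$, affine and continuous in each variable separately, such that*

$$v(r)=\max_X\min_Y p_r=\min_Y\max_X p_r\qquad(r\in D).$$

Clearly (iii) implies (ii). That (ii) implies (i) is a consequence of Hartung's theorem, as follows.

THEOREM 2. *Let $(X,Y,f,g)$ be an affine minimax family over $U$ with value function $v$, and let $a\in U$. Then $(X_a,Y_a,0,g)$ is an affine minimax family over $\mathbf R^n$ with value function $v'(a;\cdot)$. Hence $v$ is lexicographically smooth, and $v_j(d)$ is the value of the last stage of the problem with the successive payoffs*

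$$p_a,\ \langle d_1,g\rangle,\ \ldots,\ \langle d_j,g\rangle,\ \langle d,g\rangle .$$

*Proof.* For compact convex strategy sets, [7, Theorem 1(viii)] states the following. Let $f_1,f_2$ be upper-lower semicontinuous, with $f_1+tf_2$ quasi-concave-convex for $t\ge0$. Then the value of $f_1+tf_2$ has a right derivative at $t=0$, equal to the value of $f_2$ on the saddle point set of $f_1$.

Given $d$, choose $\kappa>0$ with $[a,a+\kappa d]\subset U$. On $X_a\times Y_a$ we have $\kappa\langle d,g\rangle=p_{a+\kappa d}-v(a)$, so $\langle d,g\rangle$ has there the properties required in Definition 1. Apply the quoted result to

$$p_a+tp_{a+\kappa d}=(1+t)\,p_{a+\kappa td/(1+t)} .$$

It shows that the right derivative of $(1+t)v(a+\kappa td/(1+t))$ at $0$ is $v(a)$ plus $\kappa$ times the right side of (1). Since $g$ is bounded, $v$ is Lipschitz, and (1) follows. The remaining assertions follow by iteration. ∎

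For the converse we fix a free ultrafilter on the positive integers. The limit along it is written $\operatorname{Lim}$. It exists for every sequence in a compact Hausdorff space, and it commutes with continuous maps. "For almost all $m$" means for all $m$ in a set of the ultrafilter.

THEOREM 3. *Let $v$ be lexicographically smooth on $U$, and let $D\subset U$ be compact. There is a bounded map $G:D\times D\to\mathbf R^n$ such that*

$$v(s)\ge v(r)+\langle G(r,s),s-r\rangle\qquad(r,s\in D), \tag{2}$$

*and, for all sequences $(r_m)$, $(s_l)$ in $D$,*

$$\operatorname{Lim}_m\operatorname{Lim}_lG(r_m,s_l)=\operatorname{Lim}_l\operatorname{Lim}_mG(r_m,s_l). \tag{3}$$

This is proved in §§3–5.

*Proof that* (i) *implies* (iii). Let $Q=\{q_1,q_2,\ldots\}$ be dense in $D$. For $r\in Q$ define $a_r\in\ell^\infty(Q)^{1+n}$ by

$$a_r(s)=\bigl(v(r)-\langle G(r,s),r\rangle,\ G(r,s)\bigr).$$

Each component of $a_r(s)$ satisfies (3). By Grothendieck's criterion [6], a bounded subset of $\ell^\infty(Q)$ is relatively weakly compact if the two iterated limits of $\varphi_m(s_l)$ agree whenever they exist, for all sequences $\varphi_m$ in the subset and $s_l$ in $Q$. By Krein's theorem [3, V.6.4], the closed convex hull of a weakly compact set is weakly compact. Hence the closed convex hull $X$ of the $a_r$ is weakly compact.

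Let $Y$ be the weak* compact set of positive linear functionals $y$ on $\ell^\infty(Q)$ with $y(1)=1$. Put $(f,g)(x,y)=y(x)$, with $y$ acting on each component. This map is bounded, biaffine and separately continuous. For $q\in Q$ we have $p_q(a_q,y)=v(q)$ for all $y$. If $y_q$ is evaluation at $q$, then (2) gives $p_q(x,y_q)\le v(q)$ for all $x$. So the value function equals $v$ on $Q$, and by continuity on $D$.

Finally, the maps $x\mapsto(2^{-j}x(q_j))_j$ and $y\mapsto(2^{-j}y(a_{q_j}))_j$ are affine and continuous into $\ell^2$, and the payoff depends only on the images of $x$ and $y$. By compactness they are quotient maps onto their ranges, so the payoff remains separately continuous there. ∎

**3. Magnification and exit states.** Let $\mathscr L$ be the set of 1-Lipschitz functions $\varphi:\mathbf R^n\to\mathbf R$ with $\varphi(0)=0$. It is convex, and it is compact for the norm

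$$\|\varphi\|=\sup_z\frac{|\varphi(z)|}{1+|z|^2},$$

which induces pointwise convergence on $\mathscr L$. Define translation and magnification by

$$\varphi^e(z)=\varphi(e+z)-\varphi(e),\qquad Z\varphi(z)=2\varphi(z/2).$$

The map $(\varphi,e)\mapsto\varphi^e$ is continuous, and

$$\|Z\varphi-Z\psi\|\le2\|\varphi-\psi\|,\qquad Z(\varphi^e)=(Z\varphi)^{2e},\qquad\|\varphi^e-\varphi^{e'}\|\le2|e-e'|. \tag{4}$$

Let $\mathscr H$ be the set of positively homogeneous members of $\mathscr L$. For $h,h_1\in\mathscr H$ and $1\le\kappa\le2$, homogeneity gives

$$\|h^e-h_1^e\|\le(1+4|e|)\|h-h_1\|,\qquad\|h_1^{\kappa e}-h\|\le2\|h_1^e-h\|. \tag{5}$$

The set $V_h=\{e:h^e=h\}$ is an additive group and a cone. It is therefore a linear subspace, and $h$ is linear on it. We call $n-\dim V_h$ the *rank* of $h$. If $h_j\to h$, every limit of vectors in $V_{h_j}$ lies in $V_h$. Hence the set $\mathscr H_k$ of functions of rank at most $k$ is compact, and $V_h$ is continuous on $\mathscr H_k\setminus\mathscr H_{k-1}$. Since $h^e(Tz)/T\to h(z)$ as $T\to\infty$, the function $h^e$ determines $h$, and it determines $e$ modulo $V_h$.

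Let $\mathscr S$ be the set of lexicographically smooth members of $\mathscr H$. For $h\in\mathscr S$ and $\tilde h=h'(d;\cdot)$ we have $\tilde h\in\mathscr S$ and

$$h^{\lambda d}\to\tilde h\quad(\lambda\to\infty),\qquad V_{\tilde h}\supset V_h+\mathbf Rd,\qquad\tilde h(d)=h(d). \tag{6}$$

The first relation is the definition of $\tilde h$, and the other two follow from it.

Magnified around a point close to $a$, a function first resembles its derivative at $a$ and later departs from it. We record how it departs. For an open set $B\subset\mathscr L$, let $E_B\varphi$ be the first of $\varphi,Z\varphi,Z^2\varphi,\ldots$ that is not in $B$. If there is none, put $E_B\varphi=0$.

Let $\Omega$ be the Stone–Čech compactification of the *discrete* set $\mathscr L$. Its points, the ultrafilters on $\mathscr L$, will be called *states* and denoted by $x,y$. Every map from $\mathscr L$ to a compact Hausdorff space extends continuously to $\Omega$. In this way we obtain continuous maps $Z,E_B:\Omega\to\Omega$. From the identity we obtain a continuous map $\pi:\Omega\to(\mathscr L,\|\cdot\|)$, with $\pi Z=Z\pi$. The following rules hold.

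(E1) If $B\subset B'$, then $E_{B'}E_B=E_{B'}$.

(E2) If $\pi x\in B$, then $E_BZx=E_Bx$.

(E3) If $Z^N\pi x\notin\overline B$, then $E_Bx=Z^ix$ for some $i\le N$ with $Z^i\pi x\notin B$.

(E4) $\pi E_Bx\in\{\pi x\}\cup Z(\overline B)\cup\{0\}$.

Indeed, they are immediate for $x\in\mathscr L$. They pass to $\Omega$ because an ultrafilter $x$ contains every neighborhood of $\pi x$, and contains one of any finitely many sets whose union it contains.

DEFINITION 3. Let $h\in\mathscr H$, and let $(x_m)$ be a sequence of states.

(a) The sequence *tends to $h$* if $\operatorname{Lim}\pi x_m=h$. Its *germ* $\xi$ is then the family of states $\xi_B=\operatorname{Lim}E_Bx_m$, indexed by the open sets $B\ni h$.

(b) It is *rigid* if $x_m=Z^{i_m}x$ for almost all $m$, where $\operatorname{Lim}i_m=\infty$ and $x$ is a fixed state with $Z^i\pi x\to h$ as $i\to\infty$.

(c) A germ $\xi$ *follows* the unit vector $u$ if it has this property: whenever $h\in B$, $R>0$, and $h^{\lambda u}\notin\overline B$ for all $\lambda\in[R,2R]$, we have $\pi\xi_B=h^{\lambda u}\notin B$ for some $\lambda\in[0,2R]$.

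For a rigid sequence, (E2) shows that $E_Bx_m=\xi_B$ for almost all $m$, and that the germ depends only on $x$. We denote this germ by $[x]$.

LEMMA 1. (a) *If $\operatorname{Lim}\max_{i\le i_m}\|Z^i\pi x_m-h\|=0$, then $(x_m)$ and $(Z^{i_m}x_m)$ have the same germ.*

(b) *Let $x=\operatorname{Lim}x_m$, $Z^i\pi x\to h$ and $\operatorname{Lim}i_m=\infty$. Suppose that for each open $B\ni h$ there is an $N$ such that, for almost all $m$, $Z^i\pi x_m\in B$ for $N\le i\le i_m$. Then $(Z^{i_m}x_m)$ tends to $h$ and has the germ $[x]$.*

(c) *Let $(x_m)$ tend to $h$, and let $(t_m)$ be a bounded positive sequence. Suppose that for each $R$*

$$\operatorname{Lim}\ \max\{\|Z^i\pi x_m-h^{2^it_mu}\|:\ i\ge0,\ 2^it_m\le R\}=0,$$

*an empty maximum being $0$. Then the germ of $(x_m)$ follows $u$.*

*Proof.* Part (a) follows from (E2). In (b), enlarge $N$ so that $Z^i\pi x\in B$ for $i\ge N$. Then $E_BZ^{i_m}x_m=E_BZ^Nx_m$ for almost all $m$, and the limit is $E_BZ^Nx=[x]_B$.

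In (c) there is nothing to prove if $u\in V_h$. Otherwise the case $i=0$ shows that $\operatorname{Lim}t_m=0$. Let $B,R$ be as in Definition 3(c), and choose $N_m$ with $2^{N_m}t_m\in[R,2R]$. For almost all $m$ we have $Z^{N_m}\pi x_m\notin\overline B$. By (E3), $\pi E_Bx_m=Z^{j_m}\pi x_m\notin B$ for some $j_m\le N_m$. Take $\lambda=\operatorname{Lim}2^{j_m}t_m$. ∎

**4. Construction of the kernels.** We write $t_+=\max(t,0)$, and $P_\Gamma$ for the nearest point projection onto a closed convex set $\Gamma$.

LEMMA 2. *Let $e,d$ be unit vectors and $b,b'$ real numbers, with $e\ne d$ or $b<b'$. Put*

$$\Gamma=\{\gamma:\langle\gamma,e\rangle\ge b,\ \langle\gamma,d\rangle\le b'\}.$$

*Then $P_\Gamma\gamma$ is continuous in $(\gamma,e,d,b,b')$. With $\nu=b-\langle\gamma,e\rangle$ and $\nu'=\langle\gamma,d\rangle-b'$,*

$$\operatorname{dist}(\gamma,\Gamma)\le\max(\nu,\nu',0)+\frac{(\nu+\nu')_+}{|e-d|},$$

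*where the last term is $0$ if $e=d$.*

*Proof.* The two inequalities can be satisfied strictly; if $e\ne d$, take a large multiple of $e-d$. Hence $\Gamma$ has closed graph and is lower semicontinuous in the data, which gives the continuity. By Farkas' lemma, the distance is the supremum of $s\nu+t\nu'$ over $s,t\ge0$ with $|se-td|\le1$. Now use

$$|se-td|^2=(s-t)^2+st|e-d|^2,$$
$$s\nu+t\nu'\le|s-t|\max(\nu,\nu',0)+\min(s,t)(\nu+\nu')_+ .\qquad∎$$

*Charts.* Fix $k\in\{1,\ldots,n\}$. For $h_0\in\mathscr H_k\setminus\mathscr H_{k-1}$ and $0<\rho\le1$ put

$$B=\{\varphi\in\mathscr L:\|\varphi-h_0\|<2\rho\},\qquad A=\{h\in\mathscr H_k:\|h-h_0\|\le\rho\}.$$

Choose $\rho$ so small that $4\rho\le\operatorname{dist}(h_0,\mathscr H_{k-1})$ and

$$h^e\notin\overline B\quad\text{whenever }h\in A,\ e\perp V_h,\ 1\le|e|\le2. \tag{7}$$

This is possible, since otherwise the continuity of $V_h$ would give a nonzero $e\perp V_{h_0}$ with $h_0^e=h_0$.

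The open balls of radius $\rho$ about the points $h_0$, together with $\mathscr L\setminus\mathscr H_k$, cover the metric space $\mathscr L\setminus\mathscr H_{k-1}$. Take a locally finite partition of unity subordinate to this cover, and keep the nonzero functions $w_c$ that belong to the balls. Extend them by zero to $\mathscr L$. We call the indices $c$ *charts*, and denote their data by $h_c,\rho_c,B_c,A_c$. Then $\sum w_c\le1$, with equality on $\mathscr H_k\setminus\mathscr H_{k-1}$. For each $\mu>0$ only finitely many charts have $\rho_c>\mu$, because their supports lie in a fixed compact subset of $\mathscr L\setminus\mathscr H_{k-1}$.

Each chart carries two further maps. First, the set

$$M_c=\{(h,z):h\in A_c,\ z\perp V_h,\ \rho_c/2\le|z|\le2\}$$

is compact. For each $\varphi\in\mathscr L$ choose $F_c(\varphi)\in M_c$ minimizing $\|\varphi-h^z\|$, and extend $F_c$ continuously to $\Omega$. Then $F_c(x)$ minimizes $\|\pi x-h^z\|$ over $M_c$.

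Second, let $\Lambda_h$ be the orthogonal projection of $\mathbf R^n$ onto the affine subspace

$$\{\gamma:\langle\gamma,z\rangle=h(z)\text{ for all }z\in V_h\}.$$

It is continuous in $h\in A_c$. By Tietze's theorem and a retraction, it extends to a continuous family of affine maps $\Lambda_{c,H}$, $H\in\mathscr L$, lying in the convex hull of $\{\Lambda_h:h\in A_c\}$. These maps are nonexpansive, and $|\Lambda_{c,H}0|\le1$.

*Kernels.* A *kernel* is a bounded continuous map $K:\Omega\times\Omega\times(0,\infty)\to\mathbf R^n$. With $K$ we associate the kernel

$$K^\flat(x,y,\delta)=\sum_{i\ge0}\bigl(1-|i-\ell(\delta)|\bigr)_+K(Z^ix,Z^iy,\delta),\qquad\ell(\delta)=\bigl(\tfrac12\log_2\tfrac1\delta\bigr)_+ .$$

This is a convex combination of at most two terms. For $\delta\le1$ their indices satisfy

$$\tfrac12\delta^{-1/2}\le2^i\le2\delta^{-1/2}. \tag{8}$$

We define kernels $K_0,\ldots,K_n$ recursively. Given $(x,y,\mu)$, put $H=\frac12(\pi x+\pi y)$. Let $K_0(x,y,\mu)$ be the vector of the values of $H$ at the standard basis vectors.

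Suppose that $K_{k-1}$ is defined. For a chart $c$ of level $k$, write $\rho=\rho_c$ and

$$\bar x=E_{B_c}x,\qquad\bar y=E_{B_c}y,\qquad F_c(\bar x)=(h_x,\sigma e),\qquad F_c(\bar y)=(h_y,\tau d),$$

where $|e|=|d|=1$ and $\sigma,\tau\in[\rho/2,2]$. Thus $e$ and $d$ estimate the directions in which the two states depart. The errors of these estimates are measured by

$$\varepsilon_x=\rho^{-1}\|\pi\bar x-h_x^{\sigma e}\|+\|h_x-H\|,\qquad\varepsilon_y=\rho^{-1}\|\pi\bar y-h_y^{\tau d}\|+\|h_y-H\|.$$

Put

$$\alpha=\mu+\rho^{-1}\sqrt{\varepsilon_x},\qquad\beta=\mu+\rho^{-1}\sqrt{\varepsilon_y},\qquad\vartheta=|e-d|,\qquad\delta=\alpha+\beta+\vartheta,$$

$$\Gamma=\{\gamma:\langle\gamma,e\rangle\ge H(e)-\alpha,\ \langle\gamma,d\rangle\le H(d)+\beta\}.$$

With $\theta=(1-\delta/\rho)_+$, define

$$\begin{aligned}
J_c&=\theta\,K_{k-1}^\flat(\bar x,\bar y,\delta)+(1-\theta)\,K_{k-1}(x,y,\mu),\\
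T_c&=\Lambda_{c,H}P_\Gamma J_c,\\
K_k(x,y,\mu)&=K_{k-1}(x,y,\mu)+\sum_cw_c(H)\Bigl(1-\frac\mu{\rho_c}\Bigr)_+\bigl(T_c-K_{k-1}(x,y,\mu)\bigr).
\end{aligned}\tag{9}$$

The sum is locally finite for $\mu>0$, so $K_k$ is continuous by Lemma 2. That lemma also gives $\operatorname{dist}(0,\Gamma)\le2$. Hence $|T_c|\le\sup|K_{k-1}|+3$, and $K_k$ is a kernel.

For later use put $\varepsilon=\varepsilon_x+\varepsilon_y$, so that $\varepsilon\le\delta^2$. From (4) and (5) we obtain, for all $i\ge0$,

$$\|Z^i\pi\bar y-h_y^{\lambda d}\|\le2\lambda\varepsilon_y\qquad(\lambda=2^i\tau), \tag{10}$$

$$\|Z^i\pi\bar x-h_x^{\lambda e}\|\le2\lambda\varepsilon_x,\qquad\|Z^i\pi\bar x-h_y^{\lambda e}\|\le(1+6\lambda)\varepsilon\qquad(\lambda=2^i\sigma). \tag{11}$$

**5. Convergence of the kernels.**

THEOREM 4. *Let $0\le k\le n$ and $h\in\mathscr S$. Let $(x_m)$ and $(y_m)$ tend to $h$ with germs $\xi$ and $\eta$, and let at least one of the two sequences be rigid. Let $\mu_m>0$ with $\operatorname{Lim}\mu_m=0$. Then*

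$$\gamma=\operatorname{Lim}K_k(x_m,y_m,\mu_m)$$

*depends only on $k,h,\xi,\eta$; we write $\gamma=K_k^*(h,\xi,\eta)$. If $h$ has rank at most $k$, then*

(a) *$\langle\gamma,z\rangle=h(z)$ for $z\in V_h$;*

(b) *$\langle\gamma,u\rangle\ge h(u)$ if $\xi$ follows $u$;*

(c) *$\langle\gamma,u\rangle\le h(u)$ if $\eta$ follows $u$.*

*Proof.* For $k=0$ the limit depends only on $h$, and it is the gradient of $h$ if $h$ is linear. Let $k\ge1$, and assume the theorem for $k-1$.

We suppose that $(y_m)$ is rigid. The other case is treated by interchanging the two players and the roles of (b) and (c). The expressions found for the limit are the same in both cases. All quantities of §4 are evaluated at $(x_m,y_m,\mu_m)$, and the index $m$ is mostly omitted. Note that $\operatorname{Lim}H=h$.

*Step 1. The three cases.* Suppose first that $h\notin\mathscr H_{k-1}$. By local finiteness and boundedness, only the finitely many charts with $w_c(h)>0$ contribute to the limit in (9). Fix one of them, and write $B=B_c$. Since $h\in B$, we have $\operatorname{Lim}\bar x=\xi_B$ and $\operatorname{Lim}\bar y=\eta_B$. The limits of $e,d,\alpha,\beta,\delta$ are therefore determined by $h,\xi,\eta$.

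*Case I: $h\notin\mathscr H_{k-1}$ and $\operatorname{Lim}\delta>0$.* Here $\operatorname{Lim}T_c$ is determined by $h,\xi,\eta$. This follows from the induction hypothesis, the continuity of $K_{k-1}^\flat$, and Lemma 2.

*Case II: $h\notin\mathscr H_{k-1}$ and $\operatorname{Lim}\delta=0$.* By rigidity, $\bar y=\eta_B$ for almost all $m$, so $h_y,\tau,d$ are constant. Since $\varepsilon$ and $\vartheta$ have limit $0$,

$$h_y=h,\qquad\pi\eta_B=h^{\tau d},\qquad\pi\xi_B=h^{(\operatorname{Lim}\sigma)d}.$$

Put $\tilde h=h'(d;\cdot)$. As $h\in A_c$ and $d\perp V_h$, (6) shows that $\tilde h$ has rank at most $k-1$.

*Case III: $h\in\mathscr H_{k-1}$.* We shall show that the sum in (9) has limit $0$. We may assume that it has a term of nonzero weight for almost all $m$. Among the charts of nonzero weight, let $c=c_m$ maximize $|T_c-K_{k-1}(x_m,y_m,\mu_m)|$. Then

$$4\rho\le\|h_c-h\|\le\rho+\|H-h\|.$$

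So $\operatorname{Lim}\rho=0$, and any given neighborhood of $h$ contains $B_c$ for almost all $m$. By (E1),

$$\operatorname{Lim}E_{B'}\bar x=\xi_{B'},\qquad\operatorname{Lim}E_{B'}\bar y=\eta_{B'}\qquad(B'\ni h\text{ open}). \tag{12}$$

Moreover $h\notin\overline{B_c}$. By rigidity and (E3), $\bar y$ is thus obtained from $y_m$ by finitely many magnifications. Hence the sequence $\bar y$ is rigid too, and $\operatorname{Lim}\sup_i\|Z^i\pi\bar y-h\|=0$. In this case put $\tilde h=h$.

*Step 2. The limit of $J_c$ in Cases II and III.* Suppose that $\operatorname{Lim}\delta=0$. We claim that, for $\lambda=\lambda_m\ge0$,

$$\operatorname{Lim}h_y^{\lambda d}=\tilde h\quad\text{if}\quad\begin{cases}\operatorname{Lim}\lambda=\infty&\text{in Case II},\\ \operatorname{Lim}\lambda\varepsilon=0&\text{in Case III}.\end{cases} \tag{13}$$

In Case II this is (6). In Case III it follows for $\lambda\ge\tau$ from (10), the second inequality of (5), and the rigidity of $\bar y$. Since $\operatorname{Lim}h_y=h$, the choice $\lambda=2$ then gives $\operatorname{Lim}d\in V_h$. This settles the range $\lambda\le2$ as well.

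Let $i_m$ be any indices satisfying (8), and put $x'=Z^{i_m}\bar x$ and $y'=Z^{i_m}\bar y$. For $i\le i_m$ we have $2^i\sigma\le4\delta^{-1/2}$. Since $\varepsilon\le\delta^2$ and $\vartheta\le\delta$, (11) and (4) give

$$\operatorname{Lim}\max_{i\le i_m}\|Z^i\pi\bar x-h_y^{2^i\sigma d}\|=0. \tag{14}$$

In Case II, $y'$ is rigid and tends to $\tilde h$, with germ $[\eta_B]$. Here $\sigma\ge\rho/2$ with $\rho$ fixed. So (6), (14) and Lemma 1(b) show that $x'$ tends to $\tilde h$ with germ $[\xi_B]$. Also $\operatorname{Lim}\theta=1$. By induction,

$$\gamma_0:=\operatorname{Lim}J_c=K_{k-1}^*(\tilde h,[\xi_B],[\eta_B]). \tag{15}$$

In Case III, $y'$ is rigid with germ $\eta$. By (12), (13), (14) and Lemma 1(a), $x'$ tends to $h$ with germ $\xi$. The two kernels occurring in $J_c$ thus have the same limit, and

$$\gamma_0:=\operatorname{Lim}J_c=K_{k-1}^*(h,\xi,\eta). \tag{16}$$

If $\operatorname{Lim}\delta\in(0,\infty]$ in Case III, then $\theta=0$ for almost all $m$, and (16) holds again.

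In both cases $\tilde h$ has rank at most $k-1$. Hence $\gamma_0$ satisfies (a), (b), (c) for $\tilde h$ and the germs displayed in (15) or (16).

*Step 3. In Cases II and III, $\operatorname{Lim}\operatorname{dist}(\gamma_0,\Gamma)=0$.* We apply Lemma 2 with

$$\nu=H(e)-\alpha-\langle\gamma_0,e\rangle,\qquad\nu'=\langle\gamma_0,d\rangle-H(d)-\beta .$$

We show first that $\operatorname{Lim}\nu\le0$ and $\operatorname{Lim}\nu'\le0$. In Case II both limits are $0$, since $\langle\gamma_0,d\rangle=\tilde h(d)=h(d)$ by (a) and (6).

In Case III the claim for $\nu$ is clear if $\operatorname{Lim}\alpha=\infty$. Otherwise $\operatorname{Lim}\varepsilon_x=0$, because $\operatorname{Lim}\rho=0$. Then $\operatorname{Lim}\pi\bar x$ is a translate of $h$. By (E4) it equals $h$ or $0$. But $0$ is a translate of $h$ only if $h=0$, so the sequence $\bar x$ tends to $h$. By (12) its germ is $\xi$. The first inequality of (11) and Lemma 1(c), with $t_m=\sigma$, show that $\xi$ follows $\operatorname{Lim}e$. Now (b) gives $\operatorname{Lim}\nu\le0$. The same argument with (10) and (c) applies to $\nu'$.

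It remains to show that $\operatorname{Lim}(\nu+\nu')_+/\vartheta=0$. We may assume that $\operatorname{Lim}\vartheta=0$, and that $\nu+\nu'>0$ for almost all $m$. Since

$$\nu+\nu'\le(1+|\gamma_0|)\vartheta-\alpha-\beta,$$

we then have $\vartheta>0$, $\delta\le C\vartheta$ and $\varepsilon\le C^2\vartheta^2$, with $C=2+|\gamma_0|$. In particular $\operatorname{Lim}\delta=0$, so all of Step 2 applies. Put $u_m=(e-d)/\vartheta$ and $u=\operatorname{Lim}u_m$.

Consider indices $i\ge i_m$ for which $\lambda=2^i\sigma$ satisfies $\lambda\vartheta\le R$, with $R$ fixed. By (11), the distance from $Z^i\pi\bar x$ to

$$h_y^{\lambda e}=(h_y^{\lambda d})^{\lambda\vartheta u_m}$$

has limit $0$, uniformly in these $i$. By (13), so has its distance to $\tilde h^{\lambda\vartheta u}$. Lemma 1(c), with $t_m=2^{i_m}\sigma\vartheta\le4\delta^{1/2}$, shows that the germ of $x'$ follows $u$. Therefore $\langle\gamma_0,u\rangle\ge\tilde h(u)$. On the other hand,

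$$\Bigl|\frac{H(e)-H(d)}\vartheta-h_y^{d/\vartheta}(u_m)\Bigr|\le\frac{4\varepsilon}\vartheta .$$

By (13) with $\lambda=1/\vartheta$, the difference quotient has the limit $\tilde h(u)$. Hence

$$\operatorname{Lim}\frac{\nu+\nu'}\vartheta\le\tilde h(u)-\langle\gamma_0,u\rangle\le0.$$

This completes Step 3. As $P_\Gamma$ is nonexpansive, it follows that $\operatorname{Lim}P_\Gamma J_c=\gamma_0$.

*Step 4. Conclusion.* In Case III the sets $A_c$ shrink to $h$. Limits of vectors in $V_{h_1}$, $h_1\in A_c$, therefore lie in $V_h$, and (a) gives

$$\operatorname{Lim}\sup_{h_1\in A_c}|\Lambda_{h_1}\gamma_0-\gamma_0|=0.$$

So $\operatorname{Lim}T_c=\gamma_0$. By (16) and the choice of $c_m$, the limit $\gamma$ equals $K_{k-1}^*(h,\xi,\eta)$, and all assertions follow by induction.

In Case II, $\operatorname{Lim}T_c=\Lambda_h\gamma_0$, with $\gamma_0$ given by (15). Together with Case I, this shows that $\gamma$ depends only on $h,\xi,\eta$ also when $h\notin\mathscr H_{k-1}$.

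Finally let $h$ have rank exactly $k$. Then $\gamma=\sum w_c(h)\operatorname{Lim}T_c$ is a convex combination, and $h\in A_c$ whenever $w_c(h)>0$. It suffices to check (a), (b), (c) for each vector

$$\operatorname{Lim}T_c=\Lambda_h(\operatorname{Lim}P_\Gamma J_c).$$

Property (a) is clear, and it gives (b) for $u\in V_h$. Otherwise write $u=z+\kappa e_0$, with $z\in V_h$, $\kappa>0$ and a unit vector $e_0\perp V_h$. Suppose that $\xi$ follows $u$. By (7) we may take $B=B_c$ and $R=1/\kappa$ in Definition 3(c). Thus $\pi\xi_B=h^{\sigma_0e_0}\notin B$ for some $\sigma_0\in[0,2]$. By (4), $\sigma_0\ge\rho/2$.

Consequently $(h,\sigma_0e_0)\in M_c$, and it is the only pair in $M_c$ representing $\pi\xi_B$. So it equals $F_c(\xi_B)$. This gives $\operatorname{Lim}e=e_0$ and $\operatorname{Lim}\alpha=0$, whence

$$\langle\operatorname{Lim}P_\Gamma J_c,e_0\rangle\ge h(e_0).$$

The map $\Lambda_h$ does not change the component along $e_0$. Since $h(u)=h(z)+\kappa h(e_0)$, we obtain (b). The proof of (c) is the same. ∎

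*Proof of Theorem 3.* Extend $v$ from a compact neighborhood of $D$ to a Lipschitz function on $\mathbf R^n$. After scaling, we may assume that the functions $v^r=v(r+\cdot)-v(r)$ belong to $\mathscr L\subset\Omega$. Put $G(r,r)=0$. For $r\ne s$ put $t=|s-r|$, $u=(s-r)/t$, and

$$G_0(r,s)=K_n^\flat(v^r,v^s,t),\qquad G(r,s)=G_0(r,s)-\Bigl(\langle G_0(r,s),u\rangle-\frac{v(s)-v(r)}t\Bigr)_+u. \tag{17}$$

Then $G$ is bounded and satisfies (2).

To prove (3), let $a=\operatorname{Lim}r_m$ and $b=\operatorname{Lim}s_l$. In $\Omega$, let $x=\operatorname{Lim}v^{r_m}$ and $y=\operatorname{Lim}v^{s_l}$. Then $\pi x=v^a$ and $\pi y=v^b$. If $a\ne b$, then (3) follows from the continuity of $K_n^\flat$. If one of the sequences is constant for almost all indices, (3) is trivial.

So let $a=b$, with $r_m\ne a$ and $s_l\ne a$ for almost all indices. Put $h=v'(a;\cdot)\in\mathscr S$, so that $Z^iv^a\to h$. Write $r_m=a+t_me_m$ with $t_m>0$ and $|e_m|=1$, and let $e=\operatorname{Lim}e_m$. By continuity,

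$$\operatorname{Lim}_lG_0(r_m,s_l)=K_n^\flat(v^{r_m},y,t_m).$$

Let $i_m$ satisfy (8) with $\delta=t_m$. The sequence $(Z^{i_m}y)$ is rigid with germ $[y]$. Furthermore

$$Z^iv^{r_m}=(Z^iv^a)^{2^it_me_m},\qquad\operatorname{Lim}2^{i_m}t_m=0.$$

By (4) and Lemma 1(b), the sequence $(Z^{i_m}v^{r_m})$ tends to $h$ with germ $[x]$. By Lemma 1(c), this germ follows $e$. Every rank is at most $n$, so Theorem 4 gives

$$\operatorname{Lim}_m\operatorname{Lim}_lG_0(r_m,s_l)=\gamma:=K_n^*(h,[x],[y]),\qquad\langle\gamma,e\rangle\ge h(e).$$

The length of the correction in (17) has the iterated limit $(h(e)-\langle\gamma,e\rangle)_+=0$. Thus the left side of (3) is $\gamma$.

In the opposite order the first sequence of states is the rigid one, and the germs are again $[x]$ and $[y]$. Now $[y]$ follows $d=\operatorname{Lim}(s_l-a)/|s_l-a|$. The length of the correction has the limit $(\langle\gamma,d\rangle-h(d))_+$, which is $0$ by Theorem 4(c). So the right side of (3) is $\gamma$ as well. This proves Theorem 3, and with it Theorem 1. ∎

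**6. Special cases.** A positively homogeneous function of one variable is piecewise linear. For one parameter, the situation of [7], the second stage therefore already gives the whole answer.

COROLLARY 1. *A function on an open interval is locally the value function of an affine minimax family if and only if it is locally Lipschitz and has both one-sided derivatives at every point.*

For two parameters the third stage is a real restriction. Put $v(0)=0$ and

$$v(r_1,r_2)=r_2\sin\log\frac{r_1^4+r_2^2}{r_1^2+r_2^2}.$$

This function is smooth off the origin, with gradient bounded on bounded sets. At the origin it has the directional derivative $v'(0;d)=d_2\sin\log(d_2^2/|d|^2)$, read as $0$ if $d_2=0$. So $v$ is locally Lipschitz and has all directional derivatives everywhere. But $v'(0;\cdot)$ has no derivative at $(1,0)$ in the direction $(0,1)$. Hence $v$ is not a value function near the origin.

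We can also say which functions occur on the right side of (1).

COROLLARY 2. *A function $h:\mathbf R^n\to\mathbf R$ has a representation*

$$h(d)=\max_X\min_Y\langle d,g\rangle=\min_Y\max_X\langle d,g\rangle\qquad(d\in\mathbf R^n),$$

*with $X,Y$ compact and convex and with $g$ bounded, biaffine and separately continuous, if and only if $h$ is positively homogeneous and lexicographically smooth.*

*Proof.* Necessity follows from Theorem 2. Conversely, realize $h$ on the closed unit ball by Theorem 1(iii), and pass to $X_0\times Y_0$. By Theorem 2 the new value function is $h'(0;\cdot)=h$. ∎

In the language of differential games, these $h$ are the Hamiltonians of the dynamics $\dot z=g(x,y)$ with such $X,Y,g$. The second equality is Isaacs' condition.

Theorem 1 applies to every locally Lipschitz function that is differentiable everywhere, however discontinuous its gradient. It also applies to every locally Lipschitz function definable in an o-minimal structure, since its directional derivatives exist and are again Lipschitz and definable.

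**7. A note on jointly continuous payoffs.** In Theorem 1(iii), separate continuity cannot be replaced by joint continuity. The function $v(r)=r^2\sin(1/r)$, with $v(0)=0$, is a value function near $0$ by Corollary 1. Suppose it came from a family with jointly continuous $f$ and $g$. By (1), for small $r>0$ there is a point $(x_r,y_r)\in X_r\times Y_r$ with $g(x_r,y_r)=v'(r)$. By [7, Theorem 1(vi)], every cluster point of such saddle points, along a sequence $r\downarrow0$, solves the two-stage problem. Joint continuity would then give $v'(r)\to v'(0)=0$, which is false.

Jointly continuous payoffs thus yield a strictly smaller class of value functions. We have not characterized that class.
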